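# A SHORT PROOF OF THE LIFTING THEOREMS FOR THE INDEPENDENCE SYSTEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux, Labbé, Mahjoub, and Yaman gave two sets of conditions under which an inequality, lifted over an independent set of nodes with a common coefficient, defines a facet of the independence system polytope. Each of their two theorems is proved by an induction based on sequential lifting. We prove both, under the original hypotheses, by one short argument that uses no lifting theorem and no induction. When the initial coefficient vector is nonzero, the argument also leads to necessary and sufficient conditions.

**Key words.** polyhedral combinatorics, independence system polytope, hypergraph, facet, lifting

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

A set of nodes of a hypergraph $H=(V,E)$ is *independent* if it contains no edge. Every independence system can be described in this way, by taking its circuits as the edges. The incidence vectors of the independent sets are the vertices of the *independence system polytope* $P(H)$. Stable set polytopes and knapsack polytopes are of this form.

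This paper concerns the general lifting result of Fouilhoux, Labbé, Mahjoub, and Yaman [2], on which their extension procedures rest. Split $V$ into a set $V_1$, whose nodes carry weights $a_i$, and an independent set $V_2$. Let $\alpha$ be the largest weight of an independent subset of $V_1$. Let $\alpha'$ be the largest weight of a subset of $V_1$ whose union with $V_2$ is independent. Theorem 3.1 of [2] shows that

$$\sum_{i\in V_1}a_ix_i+(\alpha-\alpha')\Big(\sum_{j\in V_2}x_j-|V_2|+1\Big)\le\alpha \tag{1}$$

is valid for $P(H)$. Theorems 3.2 and 3.3 of [2] give two sets of sufficient conditions for it to define a facet.

Each of the two facet proofs in [2] orders $V_2$, computes the optimal lifting coefficients by induction, and relies on the theorem that sequential lifting preserves facets. The second also builds an intermediate facet and splits every lifting problem into two cases. We replace both proofs by the following observation. In either theorem, the hypotheses supply independent sets satisfying (1) at equality whose intersections with $V_2$ are $V_2$ itself and each of the sets $V_2\setminus\{j\}$. For one of these intersections there are enough such sets to determine the coefficients on $V_1$. One set for each intersection then determines the remaining coefficients.

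Sequential lifting is due to Padberg [6] and Wolsey [9], among others. Gu, Nemhauser, and Savelsbergh [3] use superadditivity to remove the dependence on the sequence, and Easton and Hooker [1] lift sets of variables simultaneously into cover inequalities. We need none of these results. Our only tool is the textbook method of showing that a face satisfies just one equation up to scaling [5].

The closest work to our argument is that of Qu and Lee on the Cayley embedding, that is, the convex hull of polytopes placed over the vertices of a simplex (see also [4]). They show that the optimal lifting of a facet of one full-dimensional member is a facet of the embedding [7, Theorem 3], by exhibiting affinely independent points in two cases and evaluating determinants. For full-dimensional members, they characterize the lifted inequalities that define facets [8, Proposition 3.1]. The same geometry is at work here, because the incidence vectors of $V_2$ and of the sets $V_2\setminus\{j\}$ form a simplex. We claim no novelty for that principle. Our contribution is to recognize both theorems of [2] as instances of it and to give a direct proof with no cases or determinants.

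Section 2 fixes the notation. Section 3 contains the complete proof and recovers the extension procedures. Section 4, which is not needed for that proof, gives exact conditions and applies them to the substitution of a node. Section 5 concludes.

## 2. Definitions and notation

As in [2], every edge has at least two nodes. Thus $P(H)$ contains the origin and all unit vectors, and is full dimensional. We identify a set with its incidence vector.

Given $V_1\subseteq V$ and $a\in\mathbb R^{V_1}$, write $ax=\sum_{i\in V_1}a_ix_i$ and $a(J)=\sum_{i\in J}a_i$. For an independent set $S\subseteq V\setminus V_1$, let

$$\rho(S)=\max\{a(J): J\subseteq V_1,\ J\cup S\text{ is independent}\}.$$

This number is written $r_a^{H^S}(V_1)$ in [2], and $\rho(\emptyset)$ is written $r_a^H(V_1)$. Enlarging $S$ cannot increase $\rho(S)$.

The subhypergraph induced by $V_1$ is $H(V_1)$. The hypergraph *reduced by $S$ and induced by $V_1$*, denoted $H^S(V_1)$, has node set $V_1$ and an edge $e\setminus S$ for each $e\in E$ with $e\subseteq V_1\cup S$. Its independent sets are the sets $J$ in the definition of $\rho(S)$. Following [2, section 2], this hypergraph is defined only when $S\cup\{i\}$ is independent for every $i\in V_1$. Hence $P(H^S(V_1))$ is full dimensional in $\mathbb R^{V_1}$ whenever it is mentioned. No such restriction applies to $\rho(S)$.

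The *slack* of an inequality is its right-hand side minus its left-hand side. An independent set is *tight* if the slack vanishes on it.

*Remark 2.1.* A valid inequality with nonconstant slack $s$ defines a facet of a full-dimensional polytope if and only if every affine function that vanishes on the tight vertices is a multiple of $s$. Indeed, both statements say that these vertices affinely span the hyperplane $s=0$.

## 3. The lifting theorems and extension procedures

### 3.1. Lifting results

We begin with validity, for which $V_2$ need not be independent. The argument is that of [2], in condensed form.

**THEOREM 3.1** ([2, Theorem 3.1]). *Let $V_1,V_2\subseteq V$ be disjoint and let $a\in\mathbb R^{V_1}$. Let $\beta$ be the largest size of an independent subset of $V_2$. Put $\alpha=\rho(\emptyset)$, and let $\alpha'$ be the maximum of $\rho(S)$ over the independent sets $S\subseteq V_2$ of size $\beta$. Then*

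$$ax+(\alpha-\alpha')\Big(\sum_{j\in V_2}x_j-\beta+1\Big)\le\alpha$$

*is valid for $P(H)$.*

*Proof.* For an independent set $I$, put $d=\beta-|I\cap V_2|\ge0$. The inequality reads $a(I\cap V_1)\le\alpha'+(\alpha-\alpha')d$. For $d=0$ it holds by the definition of $\alpha'$. For $d\ge1$ the right-hand side is at least $\alpha$, because $\alpha'\le\alpha$. □

If $V_2$ is independent, then $\beta=|V_2|$ and $\alpha'=\rho(V_2)$, so (1) is valid. The next theorem contains both facet theorems of [2].

**THEOREM 3.2.** *Let $V_1\subset V$ be such that $V_2=V\setminus V_1$ is independent. Let $a\in\mathbb R^{V_1}$, $\alpha=\rho(\emptyset)$, $\alpha'=\rho(V_2)$, and*

$$\mathcal S=\{V_2\}\cup\{V_2\setminus\{j\}:j\in V_2\}.$$

*Then (1) defines a facet of $P(H)$ provided that*

(i) *$\rho(V_2\setminus\{j\})=\alpha$ for every $j\in V_2$, and*

(ii) *$ax\le\rho(S^*)$ defines a facet of $P(H^{S^*}(V_1))$ for some $S^*\in\mathcal S$.*

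*Proof.* The slack of (1) is

$$s(x)=\alpha'+(\alpha-\alpha')\sum_{j\in V_2}(1-x_j)-ax.$$

It is nonconstant, since $a\ne0$ by (ii). By (i) and the definition of $\alpha'$,

$$s(J\cup S)=\rho(S)-a(J)\qquad\text{for all }S\in\mathcal S\text{ and }J\subseteq V_1. \tag{2}$$

Thus, for every $S\in\mathcal S$, each set $J$ attaining $\rho(S)$ gives a tight set $J\cup S$.

Let $g$ be an affine function that vanishes on all tight sets. Fix the variables of $V_2$ at the incidence vector of $S^*$. By (2), the resulting function on $\mathbb R^{V_1}$ vanishes on the facet in (ii), so it equals $\lambda(\rho(S^*)-ax)$ for some $\lambda$. Therefore $g-\lambda s$ involves no variable of $V_1$, and we may write

$$g-\lambda s=c_0+\sum_{j\in V_2}c_j(1-x_j). \tag{3}$$

Evaluating (3) at a tight set that contains $V_2$ gives $c_0=0$. Evaluating it at a tight set that meets $V_2$ in $V_2\setminus\{j\}$ then gives $c_j=0$. Hence $g=\lambda s$, and (1) defines a facet by Remark 2.1. □

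The two theorems of [2] are the two ways of choosing $S^*$.

- Theorem 3.2 of [2] assumes (i) and that $ax\le\alpha'$ defines a facet of $P(H^{V_2}(V_1))$. This is (ii) with $S^*=V_2$.
- Theorem 3.3 of [2] assumes (i), that $ax\le\alpha$ defines a facet of $P(H(V_1))$, and that $H^{V_2\setminus\{j_1\}}(V_1)=H(V_1)$ for some $j_1\in V_2$. These assumptions give (ii) with $S^*=V_2\setminus\{j_1\}$.

*Remark 3.3.* The convention of [2] on when $H^S(V_1)$ is defined cannot be dropped. Take $V_1=\{1,2\}$, $V_2=\{3\}$, $a=(1,1)$, and the single edge $\{2,3\}$. Then (i) holds, and $ax\le1$ defines a facet of the segment obtained by fixing $x_3=1$. But (1) is $x_1+x_2+x_3\le2$, which is the sum of $x_1\le1$ and $x_2+x_3\le1$.

### 3.2. Applications: Extension procedures

The extension procedures of [2, section 3.2] can be stated together.

**COROLLARY 3.4.** *Let $ax\le\alpha$ define a facet of $P(H)$, where $H=(V_1,E)$, and let $\mathcal C$ be a family of nonempty subsets of $V_1$. Form $H'$ by adding a nonempty set $V_2$ of new nodes and the edges $C\cup V_2$ for $C\in\mathcal C$. Let $\alpha'$ be the largest weight of an independent set of $H$ that contains no member of $\mathcal C$. Then (1) defines a facet of $P(H')$.*

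*Proof.* In $H'$, the set $V_2$ is independent and $\rho(V_2)=\alpha'$. A set that misses a node of $V_2$ contains no new edge. So (i) holds, and (ii) holds with any $S^*=V_2\setminus\{j\}$. □

If $\mathcal C$ consists of all singletons, then $\alpha'=0$. This is Corollary 3.5 of [2], whose iteration is Corollary 3.7 there. If all weights are one and $\mathcal C$ consists of all $k$-element sets, then $\alpha'=\min\{\alpha,k-1\}$, which gives Corollary 3.9 of [2].

## 4. Further consequences

### 4.1. Necessary and sufficient conditions

Condition (ii) served only to ensure that $a\neq0$ and that the coefficients of $g$ on $V_1$ are proportional to $a$. Isolating this step gives an exact criterion, analogous to [8, Proposition 3.1]. For $S\subseteq V_2$, let $\mathcal F(S)$ be the family of sets $J\subseteq V_1$ such that $J\cup S$ is tight for (1).

**THEOREM 4.1.** *Let $V_2=V\setminus V_1$ be independent, let $a\ne0$, and put $\alpha=\rho(\emptyset)$ and $\alpha'=\rho(V_2)$. Then (1) defines a facet of $P(H)$ if and only if condition (i) of Theorem 3.2 holds and*

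(iii) *every $b\in\mathbb R^{V_1}$ for which $b(J)$ is constant on each family $\mathcal F(S)$, with a value $b_S$ that may depend on $S$, is a multiple of $a$.*

*Proof.* Assume (i) and (iii), and let the affine function $g$ vanish on all tight sets. Its coefficient vector on $V_1$ is constant on each $\mathcal F(S)$, and so is a multiple of $a$. This gives (3), and the proof ends as before.

Conversely, suppose that (1) defines a facet. Every tight set $J\cup S$ with $S\subsetneq V_2$ satisfies

$$\alpha\le\alpha'+(\alpha-\alpha')\,|V_2\setminus S|=a(J)\le\rho(S)\le\alpha. \tag{4}$$

Suppose first that $\alpha>\alpha'$. By (4), a tight set misses at most one node of $V_2$. For $j\in V_2$, the function $1-x_j$ is not a multiple of $s$, because $a\neq0$. So some tight set misses $j$, and (4) gives (i). For $b$ as in (iii), the function

$$g(x)=bx-b_{V_2}-\sum_{j\in V_2}\big(b_{V_2\setminus\{j\}}-b_{V_2}\big)(1-x_j)$$

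vanishes on all tight sets.

If instead $\alpha=\alpha'$, then (i) follows from the monotonicity of $\rho$. Moreover, $\mathcal F(S)\subseteq\mathcal F(\emptyset)$ for all $S$, so $g(x)=bx-b_\emptyset$ vanishes on all tight sets.

In both cases $g$ is a multiple of $s$ by Remark 2.1. Hence $b$ is a multiple of $a$. □

*Example 4.2.* Let $H$ be the cycle with consecutive nodes $1,\dots,5$, let $V_2=\{5\}$, and let all weights be one. Then $\alpha=2$, $\alpha'=1$, and

$$\mathcal F(\{5\})=\{\{2\},\{3\}\},\qquad \mathcal F(\emptyset)=\{\{1,3\},\{1,4\},\{2,4\}\}.$$

Neither family has four members, so (ii) fails. However, (i) holds, and a vector $b$ that is constant on each family satisfies $b_2=b_3$, $b_3=b_4$, and $b_1=b_2$. Theorem 4.1 thus yields the odd cycle facet $\sum_{i=1}^5x_i\le2$ of Padberg [6].

### 4.2. Replacing a node by an independent set

The criterion also accounts for the substitution procedure of [2, Theorem 4.1].

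**COROLLARY 4.3.** *Let $\sum_{i\in V}a_ix_i\le\alpha$ define a facet of $P(H)$. Let $j\in V$, and suppose that $a_i\ne0$ for some $i\ne j$. Form $H'$ by replacing $j$, in the node set and in every edge containing it, by a nonempty set $T$ of new nodes. Then*

$$\sum_{i\in V\setminus\{j\}}a_ix_i+a_j\Big(\sum_{l\in T}x_l-|T|+1\Big)\le\alpha$$

*defines a facet of $P(H')$.*

*Proof.* Put $V_1=V\setminus\{j\}$. Neither $x_j$ nor $1-x_j$ is a multiple of the slack of the given inequality, so some tight set contains $j$ and another misses it. Hence $\rho(\emptyset)=\alpha$ and $\rho(\{j\})=\alpha-a_j$. The given inequality is therefore (1) with $V_2=\{j\}$, and it satisfies (iii).

Now take $V_2=T$ in $H'$, and let $J\subseteq V_1$. The set $J\cup T$ is independent exactly when $J\cup\{j\}$ is independent in $H$. For $S\subsetneq T$, the set $J\cup S$ is independent exactly when $J$ is. So $\alpha$ and $\alpha'$ are unchanged and (i) holds. The new families $\mathcal F(T)$ and $\mathcal F(T\setminus\{l\})$ are the old families $\mathcal F(\{j\})$ and $\mathcal F(\emptyset)$, so (iii) holds as well. Theorem 4.1 applies. □

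The only nontrivial inequality excluded by the assumption on $a$ is $x_j\le1$, up to scaling. This exception is not stated in [2], but it is needed: the resulting inequality $\sum_{l\in T}x_l\le|T|$ is a sum of upper bounds when $|T|\ge2$.

## 5. Conclusion

Both facet theorems of [2, section 3] follow by subtracting a multiple of the slack from an equation of the face and evaluating the remainder at $|V_2|+1$ points. For nonzero $a$, the same computation leads to an exact description of when (1) defines a facet. We have not treated the other constructions of [2, section 4].

A natural next question is to characterize the facets among the inequalities of Theorem 3.1 when $V_2$ is dependent. The intersections of the tight sets with $V_2$ then need not be affinely independent, even when $\alpha>\alpha'$, and the relations among them must be taken into account.
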